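# Planar Linear Programming with Violations in O(n log k + k²) Time and Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given n halfplanes, we wish to minimize a linear function over the points that lie outside at most k of them. Chan solved this problem in O((n + k²) log k) expected time and O(n + k²) space, and asked whether O(n log k + k²) time and whether O(n) space are attainable. We attain both with one deterministic real-RAM algorithm. We then refine the bound: if some point violates only κ ≤ k of the constraints, O(n log k + kκ + k log² k) time suffices, and κ need not be known. Finally, algebraic computation trees need Ω(n log k) time when k exceeds a constant and n ≥ 3k + 8. In that range, our algorithm is optimal up to k = √(n log n).

**Key words.** computational geometry, linear programming, outliers, arrangements, lower bounds

## 1 Introduction

**Motivation: separating noisy data.** A two-variable linear program decides in linear time whether a line separates a set of red points from a set of blue points. One mislabeled point can make the program infeasible, so one looks instead for a line with few errors. We would like the running time to be governed by the number of errors and to stay nearly linear in the size of the data.

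**The problem and its background.** Let H be a set of n closed halfplanes, and let 2 ≤ k < n. The *depth* of a point is the number of halfplanes of H that do not contain it. Let I_j(H) be the set of points of depth at most j. After a linear change of coordinates, the objective is to minimize x, and we put

opt_j = inf { x(p) : p ∈ I_j(H) },

which may be ±∞. *Linear programming with at most k violations* asks for opt_k and, if it is finite, a point attaining it. We write κ for the smaller of k and the minimum depth of any point. The case κ = 0 is known as the *feasible* case.

Everett, Robert, and van Kreveld [10] obtained O(n log n + nk) time by constructing (≤k)-levels. Matoušek [16] obtained O(n log n + k³ log² n) by searching among bases. Chan [4] covered the levels by O(k) concave and convex chains and evaluated their O(k²) intersections. His algorithm takes O((n + k²) log n) expected time, and he noted that log n can be replaced by log k. Its randomized step is the construction of a shallow cutting, which can now be done deterministically [5]. To our knowledge the time bound has not been improved; it is the starting point of recent work on the dynamic problem by Glazenburg, van Kreveld, and Staals [11].

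The feasible case is much easier. Roos and Widmayer [19] solve it in O(n log n + k log² k) time, and Chan [3] has a faster randomized algorithm.

Chan's paper ends with two questions about the plane: can the time be lowered to O(n log k + k²), and can the space be lowered to O(n)?

**Main results.** We answer both questions affirmatively and give a bound that interpolates between the feasible and the general case. Our algorithms run on the real RAM and accept degenerate input.

| case | time | source |
|---|---|---|
| general | O(n log n + nk) | [10] |
| general | O((n + k²) log k) expected | [4] |
| κ = 0 | O(n log n + k log² k) | [19] |
| κ = 0 | O(n + k^{1−ε} n^ε log n) expected | [3] |
| general | **O(n log k + k²)** | Theorem 3.3 |
| general | **O(n log k + kκ + k log² k)** | Theorem 4.1 |

*Table 1: Planar LP with at most k violations. The new algorithms are deterministic and use O(n) space.*

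The first algorithm returns all the values opt_0, …, opt_k. The second solves the problem for k alone and can save a polynomial factor. For example, when k = n/10 and κ = √n, it takes O(n^{3/2}) time, while the earlier general bounds are at least quadratic. The appendix shows that the term n log k is necessary for algebraic computation trees, for k above a constant and n ≥ 3k + 8.

The algorithm of [4] pays a logarithm per intersection twice, once to find it and once to sort it along a chain. We avoid evaluating all the intersections. If a vertical line contains no solution, this fact alone tells us how to split the problem near that line into subproblems that allow far fewer violations and share few constraints. Section 2 turns this observation into an O(n log n + X) algorithm, where X counts crossings between the boundaries of upper and lower halfplanes. Section 3 reduces X to O(k²), and Section 4 treats small κ.

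**Applications.** The minimum depth k* can be found in O(n log(k* + 2) + k*²) time and O(n) space. As in [4], we guess k, increasing the guess so that the time bound roughly doubles, until some opt_j is less than +∞. The same deterministic bounds follow for two problems listed in [4]:

- Find a line that minimizes the number k* of red points above it plus blue points below it.
- Given δ, find a line that minimizes the number k* of given points at vertical distance more than δ from it.

## 2 An algorithm sensitive to the number of red–blue crossings

Call the boundary of a lower halfplane *red* and that of an upper halfplane *blue*. We identify each constraint with its colored line. Let u(p) be the number of red lines strictly below p, and v(p) the number of blue lines strictly above p. The depth of p is u(p) + v(p). A *crossing* is an intersection of a red and a blue line.

In this section the lines are in general position: none is vertical, no two are parallel, no three are concurrent, and no two vertices have the same abscissa.

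An *instance* P consists of n colored lines, an integer *budget* k, and a bounded open x-interval σ. We regard σ also as a vertical slab with two *walls*. Let g_P(x) be the minimum depth on the vertical line at x. To *solve* P is to compute inf{x ∈ σ : g_P(x) ≤ j} for 0 ≤ j ≤ min{k, n}. Values j > n give the same answer as j = n.

Instances P_i with slabs σ_i ⊆ σ and budgets k − f_i, where f_i ≥ 0, *represent* P if, for all j ≤ k and all but finitely many x ∈ σ,

g_P(x) ≤ j ⇔ x ∈ σ_i and g_{P_i}(x) ≤ j − f_i for some i.

The exceptions are harmless. At most two lines pass through any point, so the point is the apex of a small wedge in which the depth is no larger. Hence {x : g_P(x) ≤ j} is a finite union of closed intervals of positive length.

To solve P, we enter the answer of each P_i for j at position j + f_i of an array, keep the smallest entry at each position, and take prefix minima. This takes time linear in the sizes of the instances. Instances with negative budget are discarded.

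Given an instance with n lines and X crossings in its slab, the algorithm proceeds as follows.

1. Cut the slab into slabs with at most n^{1.1} crossings each.
2. Represent each of these by instances of budget O(n^{0.8}) that share few lines.
3. Cut those into instances with at most n^{0.9} lines each, and recurse.

Instances with fewer than n₀ lines, for a large constant n₀, are solved by brute force.

**Step 1: slabs with few crossings.** The crossings in a slab can be counted in O(n log n) time, in total and for each line, by counting inversions between the orders at the two walls. Slope selection [2, 7] finds the vertex of any given rank in x-order in O(n log n) time and linear space.

Binary search therefore finds the ⌈n^{1.1}⌉-th crossing to the right of the current wall in O(n log² n) time, and we put the next wall there. This creates at most X/n^{1.1} walls. The slabs are generated and solved one at a time.

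**Step 3: slabs with few lines.** We need a form of planar shallow cutting [5, 15] whose lists have total size (1 + o(1))n. We obtain it by divide and conquer in the style of Kirkpatrick and Seidel [13].

**Lemma 2.1** *Let R be a set of red lines, not necessarily in general position, let ξ be real, and let K ≥ 1 be an integer. In linear time we can find R⁻, R⁺ ⊆ R with |R⁻| + |R⁺| ≤ |R| + 2K, such that min{u, K} is unchanged on x ≤ ξ when R is replaced by R⁻, and on x ≥ ξ when R is replaced by R⁺.*

**Proof:** If |R| ≤ 2K, keep everything. Otherwise let A be the 2K lowest lines at ξ, and put A in both sets. Omit a line ℓ ∉ A from R⁻ if at least K lines of A have slope at least that of ℓ. Omit it from R⁺ if at least K have slope at most that of ℓ. At least one of these conditions holds. On a side where ℓ is omitted, K lines of A lie on or below it, so a point violating ℓ also violates K retained lines. □

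**Lemma 2.2** *Given n colored lines, a slab, and integers K ≥ 1 and m ≥ 16K, we can cut the slab by at most 8n/m vertical lines and give each resulting slab a list of at most m lines, so that:*

*(i) on each closed slab, min{u, K} and min{v, K} are the same for the list as for all the lines;*

*(ii) the lists have total size at most (1 + 32K/m)n.*

*This takes O(n log(2 + n/m)) time and O(n) space.*

**Proof:** Stop if n ≤ m. Otherwise suppose, by symmetry, that at least half the lines are red, and divide the red lines into two halves by slope. The K-th lowest line of one half and the K-th lowest line of the other have equal height at exactly one abscissa ξ. Megiddo's algorithm [17] for intersecting levels of two slope-separated sets of lines finds ξ in O(n) time.

Apply Lemma 2.1 at ξ to the red lines, and its mirror image to the blue lines. Recurse on both sides of ξ, ignoring a side that misses the slab.

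The two list sizes satisfy n₁ + n₂ ≤ n + 4K. The 2K lowest red lines at ξ consist of K from each half, so each side omits all but K lines of one half. Thus n₁, n₂ ≤ 3n/4 + K + 1/2 ≤ 7n/8.

We claim that for n > m there are at most 8(n − 4K)/m − 1 splitting steps. If neither child exceeds m, this holds because n − 4K > 3m/4. If one does, it follows by induction from n_i ≤ 7n/8. If both do, it follows by induction from (n₁ − 4K) + (n₂ − 4K) ≤ n − 4K.

Each step adds at most 4K to the total size, which gives (ii). The recursion has O(log(2 + n/m)) levels, each of total size at most 3n. □

If K exceeds the budget, the instances produced by Lemma 2.2 represent the original one.

**Step 2: lowering the budget.** Let x₀ be an abscissa just to the right of the left wall, before every vertex in the slab. We compute g_P(x₀) by sorting. For j ≥ g_P(x₀) the answer is the left wall, so we may lower the budget until g_P(x₀) > k. We then call P *normalized*. The following lemma is the main step of the paper.

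**Lemma 2.3** *Let P be a normalized instance with budget k ≥ 0, with n ≥ n₀ lines, and with X ≤ n^{1.1} crossings. In O(n log n) time and O(n) space we can represent P by O(n) instances of total size O(n), where the i-th has n_i ≤ n^{0.9} lines and X_i crossings, and*

Σ_i (n_i log n_i + X_i) ≤ 0.95 n log n + (1 + O(n^{−0.1})) X.

**Proof:** Put h = ⌈n^{0.7}⌉ and w = ⌈n^{0.8}⌉. Let deg(ℓ) be the number of crossings on ℓ in the slab. A line is *heavy* if its degree exceeds h, and *light* otherwise. There are at most 2n^{0.4} ≤ h heavy lines. Very high and very low points at x₀ have depth greater than k, so each color has more than k lines.

The *key* of a blue line is the value of u at its point with abscissa x₀. The key of a red line is the value of k − v at its point with abscissa x₀. Throughout the slab,

|u − key(ℓ)| ≤ h on a light blue line ℓ, and |k − v − key(ℓ)| ≤ h on a light red line ℓ.  (1)

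Fix a residue s modulo w, to be chosen later. For each integer a ≡ s (mod w) with −w < a ≤ k, we define an instance P_a on the same slab. It is responsible for the points with a ≤ u < a + w. There are O(n^{0.2}) such instances. Some light lines are declared *fixed* or *dropped* for P_a:

| | fixed if | dropped if |
|---|---|---|
| light red | key < a − h | key > a + w + 3h |
| light blue | key > a + w + h | key < a − 3h |

P_a consists of all the other lines, including the heavy ones. Its budget is k − f_R − f_B, where f_R and f_B count the fixed red and blue lines.

*Many lines are fixed.* At x₀, the point on the i-th lowest red line has u = i − 1. Since P is normalized, it has v ≥ k + 2 − i, so this line has key at most i − 2. In the same way, the i-th highest blue line has key at least k + 2 − i. Hence the a − h lowest red lines and the k − a − w − h highest blue lines are fixed unless they are heavy. Consequently,

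f_R ≥ a − 2h and f_B ≥ k − a − w − 2h.  (2)

(Each inequality is trivial if its right side is negative.) So P_a has budget at most w + 4h.

*No solution is lost.* Let p be a point of the slab with depth at most j ≤ k. Choose a with a ≤ u(p) < a + w; then v(p) ≤ k − a. By (1), v > k − a along every fixed red line, so p is strictly above that line. Likewise u > a + w along every fixed blue line, so p is strictly below it. Thus p violates all fixed lines, and its depth in P_a is at most j − f_R − f_B.

*No false solution is created.* Let p be a point of the slab whose depth in P_a is at most j − f_R − f_B. If p violates no dropped line, its depth in P is at most j.

Suppose p violates a dropped red line. Move down to the point p′ on the lowest dropped red line. Every red line that p′ violates is either fixed or a line of P_a that p violates. Hence u(p′) ≤ j − f_B. By (1) and (2),

v(p′) < k − a − w − 2h ≤ f_B.

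So p′ has depth at most j in P.

If p violates a dropped blue line, move up to the point p′ on the highest such line. Then v(p′) ≤ j − f_R and u(p′) < a − 2h ≤ f_R. In every case g_P(x(p)) ≤ j. Therefore the instances P_a represent P.

*Few lines are shared.* A light line of P_a has its key in [a − 3h, a + w + 3h]. Since w > 6h, a light line belongs to at most two instances. It belongs to two only if its key is within 3h of an integer congruent to s, which happens for at most 6h + 1 residues s.

We choose s by the usual shifting argument [12]. Give ℓ the weight log n + deg(ℓ). For the best s, the lines whose keys lie in these margins have total weight O(n^{−0.1})(n log n + X). That s is found with prefix sums over the residues.

A crossing on a light line appears at most twice, and twice only if that line does. Heavy lines appear O(n^{0.6}) times in all, and crossings between two heavy lines appear O(n) times in all. So if P_a has n_a lines and X_a crossings, then Σ n_a = O(n) and

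Σ_a (n_a log n + X_a) ≤ (1 + O(n^{−0.1}))(n log n + X) + O(n).

More precisely, both Σ n_a log n − n log n and Σ X_a − X are at most O(n^{−0.1})(n log n + X) + O(n).

Finally, carry out step 3: apply Lemma 2.2 to each P_a with K = w + 4h + 1 and m = ⌊n^{0.9}⌋. This multiplies the number of lines by at most 1 + O(n^{−0.1}) and duplicates no crossing. Since log n_i ≤ 0.9 log n, the claimed inequality holds for large n₀.

Degrees and keys are computed in O(n log n) time. The lists and the numbers f_R, f_B are read off from the lines sorted by key. □

**Analysis.** Step 1 makes at most 1 + X/n^{1.1} slabs. The work outside recursive calls, including the children solved by brute force, is therefore at most

c (n log n + X n^{−0.1} log² n)

for some constant c. Summing Lemma 2.3 over the slabs gives

Σ_i (n_i log n_i + X_i) ≤ 0.95 n log n + (1 + O(n^{−0.1} log n)) X.

Let φ(n) = 2 − n^{−0.05}, an increasing function with values in [1, 2). Since φ(n) − φ(n^{0.9}) = n^{−0.045} − n^{−0.05}, we can choose n₀, independently of c, so that for all n ≥ n₀,

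φ(n^{0.9}) (1 + O(n^{−0.1} log n)) + n^{−0.1} log² n ≤ φ(n).

By induction, the running time is at most 20c φ(n)(n log n + X). Only one slab from step 1 is stored at a time, so the space satisfies S(n) ≤ O(n) + S(n^{0.9}). This establishes the following.

**Theorem 2.4** *An instance with n lines in general position and X crossings in its slab can be solved deterministically in O(n log n + X) time and O(n) space.*

## 3 An O(n log k + k²) algorithm

The algorithm for the original problem has three steps.

1. Put the input in general position.
2. Discard constraints until n = O(k⁹).
3. Represent the problem by O(n/k) instances with O(k) lines each and O(k²) crossings in total, and apply Theorem 2.4.

**Step 1: general position.** Add k + 1 copies of each of the four halfplanes bounding the box [−M, M]², where M is symbolically large. Relax every constraint by an infinitesimal η ≪ 1/M, as in [4, 16]. Then perturb all coefficients symbolically [9], on a scale negligible compared with η.

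For j ≤ k, a point of the box with depth at most j retains that property. Conversely, a limit of points of depth at most j, as η and the perturbations vanish, has depth at most j. So the new optima tend to the optima within the box. Such an optimum equals opt_j if opt_j is finite, and it depends on M exactly when opt_j = −∞.

All our tests are signs of constant-degree polynomials in O(1) input lines, so the symbolic computation costs a constant factor. We may thus assume general position, and that the *box lines* alone force depth greater than k for |x| ≥ M + 1. The initial slab is (−2M, 2M).

We will use a known bound, whose proof is the sampling argument of Clarkson and Shor [6].

**Lemma 3.1** *There are at most 6(t + 1)² crossings of depth at most t.*

**Proof:** A crossing is the leftmost or rightmost point of the intersection of its two halfplanes. Sample each halfplane with probability q = 1/(t + 1). A crossing of depth at most t is the leftmost or rightmost point of the intersection of the sample with probability at least q²(1 − q)^t ≥ q²/e. There are at most two such points. □

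**Step 2: reducing n.**

**Lemma 3.2** *In O(n log k) time and O(n) space we can find a subset of H that has size O(k⁹), contains the box lines, and has the same values opt_0, …, opt_k.*

**Proof:** Let K = k + 1. It suffices to halve n in O(n log k) time whenever n exceeds a large constant times K⁹.

Apply Lemma 2.2 with m = ⌊n/(24K²)⌋, obtaining O(K²) slabs. From each list, select the K lowest red and K highest blue lines just to the right of the left wall (or all lines of a color, if there are fewer). Let Q consist of these O(K³) lines and the box lines. Just to the right of each left wall, a point of Q-depth at most k has the same depth in H.

Find all crossings of Q with Q-depth at most k, by brute force in O(K⁹) time. Mark a slab (a, b) if one of them has abscissa in (a, b]. By Lemma 3.1, at most 6K² slabs are marked. Let H′ be the union of Q and the lists of the marked slabs. Then |H′| ≤ n/4 + O(K³) ≤ n/2.

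Fix j ≤ k. Since I_j(H) ⊆ I_j(H′), it suffices to show that a leftmost point p of I_j(H′), if there is one, lies in I_j(H). Let (a, b) be the slab with a < x(p) ≤ b. Let C be the intersection of those halfplanes of Q that contain p. All points of C have Q-depth at most j.

The polygon C has no points just to the right of x = a. Such a point would lie in I_j(H) ⊆ I_j(H′), to the left of p. By convexity, the leftmost point of C has abscissa in (a, b]. It is a crossing, since two halfplanes of one color have no leftmost common point. So the slab is marked and H′ contains its list. By Lemma 2.2(i), p has the same depth in H as in H′. □

From now on log n = O(log k).

**Step 3: reducing the number of crossings.** Put t = k + 1, and apply Lemma 2.2 with K = 4t and m = 64t. Using slope selection, divide each slab into O(1) slabs, each containing fewer than t² vertices of its list. We have O(n/k) slabs, at a cost of O(n log k).

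Fix one of them, and let u and v refer to its list. As in the simplification of levels [14], let τ be the segment joining the points of the 2t-th lowest red lines on the two walls.

Let A and A′ be the sets of the 2t lowest red lines just inside the left and the right wall. Every line of A∖A′ meets every line of A′∖A in the slab, so |A∖A′| = |A′∖A| < t. The lines of A ∩ A′ lie on or below τ, and any red line passing strictly below a point of τ belongs to A ∪ A′. Therefore

u > k strictly above τ, and u < 3t on and below τ.  (3)

If there are fewer than 2t red lines, put τ = +∞, and (3) still holds. Symmetrically, define β so that v > k strictly below β, and v < 3t on and above β.

Every point of depth at most k lies between β and τ. Shrink the slab to the interval where β ≤ τ, and discard it if this interval has empty interior. Remove every red line that is strictly below β throughout the slab, and every blue line that is strictly above τ throughout the slab. Lower the budget by the number of removed lines. Every point of depth at most k in the slab violates all of them, so the resulting instances represent the problem.

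It remains to count their crossings. We continue to measure u and v in the list before the removals. Call a crossing of that list *shallow* if u < 4t and v < 4t there. A shallow crossing has depth less than 8t in H. By Lemma 3.1, all the slabs together contain O(k²) of them.

Suppose a remaining blue line ℓ has a crossing with u ≥ 4t. That crossing is above τ, while ℓ has a point on or below τ in the slab. Walk along ℓ from the crossing until τ is reached. The walk stays on or above β, so v < 3t throughout. Meanwhile u falls from at least 4t to less than 3t, changing by one at each crossing. So ℓ has at least t shallow crossings in this slab, out of at most 64t crossings.

The symmetric statement holds for a remaining red line that has a crossing with v ≥ 4t. Hence the number of remaining crossings is at most a constant times the number of shallow ones.

Theorem 2.4 now solves all the instances in O((n/k) · k log k + k²) time. Given a finite opt_j, we find an optimal point by solving the original problem on the line x = opt_j. Selection and sorting do this in O(n + k log k) time. We have our main result.

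**Theorem 3.3** *For any n closed halfplanes and 2 ≤ k < n, the values opt_0, …, opt_k, and a point attaining any one that is finite, can be computed deterministically in O(n log k + k²) time and O(n) space.*

**Remark.** The algorithm of [4] also lists all local minima of I_0(H), …, I_k(H), and it extends to convex constraints. We claim neither. The constants in our analysis are large.

## 4 On the nearly feasible case

When κ is small, I_k(H) is close to being star-shaped. We use this to replace one problem of budget k by O(k/(κ + 1)) problems of budget O(κ + 1). We first perform steps 1 and 2 of Section 3, which do not increase κ.

**Finding a point of small depth.** Store the lower envelope of the red lines and the upper envelope of the blue lines in the structure of Overmars and van Leeuwen [18]. It uses linear space, is built in O(n log n) time, and supports deletions in O(log² n) time.

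The red envelope minus the blue envelope is concave, so a nested binary search finds its maximum in O(log² n) time. If the maximum is negative, the at most four lines on the envelopes at that abscissa define halfplanes with no common point. Delete them and repeat.

Every point violates a line of each deleted group. If k + 1 groups are deleted, we report that I_k(H) is empty. Otherwise at most κ groups are deleted, and the remaining halfplanes have a common point o. This takes O(n log k + k log² k) time.

Restore the deleted lines. Let E be the set of lines that o violates or lies on, and put t = |E| + 1 ≤ 4κ + 3. If t > k, Theorem 3.3 already gives the bound we want. So assume t ≤ k. In particular, o ∈ I_k(H).

**Finding a vertical line without solutions.** We use binary search, as in the feasible case [19]. Call an abscissa *good* if its vertical line meets I_k(H). The good abscissae form a closed set that contains x(o) but not −2M.

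Apply Lemma 2.2 to the slab (−2M, x(o)) with K = k + 1 and m = 16K, and test each wall in O(k log k) time. Some slab has a bad left wall and a good right wall. Search among its walls and the O(k²) vertices of its list, using slope selection. In O(k log² k) time this yields consecutive abscissae ξ < ξ′ with ξ bad and ξ′ good.

The abscissae strictly between ξ and ξ′ are all good or all bad, and closedness forces the latter. So the optimum is ξ′, unless I_k(H) has points with x ≤ ξ. It remains to search that halfplane.

**Dividing into sectors.** Let W be the line x = ξ. For a closed interval S ⊆ W, let C(S) be the set of points p with x(p) ≤ ξ for which the segment op meets W in S. This *sector* is the intersection of at most three closed halfplanes.

If a point q ∈ W violates a line not in E, then so does every point beyond q on the ray from o. Hence, for p ∈ I_k(H) with x(p) ≤ ξ, the segment op meets W at a point of depth at most k + t ≤ 2k. It therefore suffices to search C(S₀), where

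S₀ = { q ∈ W : u(q) ≤ 2k and v(q) ≤ 2k }.

This interval is met by O(k) lines. Cut it, at points lying on no line, into O(k/t) closed pieces, each met by O(t) lines. Build a balanced binary tree on the pieces.

A node of the tree, with interval S, receives a list L ⊆ H∖E and a budget k′ satisfying the invariant

a point of C(S) is in I_k(H) ⇔ it violates at most k′ lines of L ∪ E.  (4)

The root receives H∖E and k.

Consider a node covering r pieces. First remove from L every line that is violated throughout S, and lower k′ by the number of these lines. They are violated throughout C(S), so (4) is preserved. Abandon the node if k′ < 0.

Now take any q ∈ S. Since ξ is bad, q violates more than k′ lines of L ∪ E. Each of these lines either belongs to E or meets S. Hence k′ = O(rt).

To distribute L to the children, translate o to the origin and apply the projective map

(x, y) ↦ (x′, y′) = (−y/x, 1/x)

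to the halfplane x < 0; a similar map is used in [4]. Rays from o become vertical. A constraint of L has the form ax + by ≤ 1 and becomes y′ ≤ a − bx′, a lower halfplane. Apply Lemma 2.1 with K = k′ + 1 at the image of the ray that separates the two children. The two lists satisfy (4) with budget k′, and their total size is at most |L| + O(rt).

Each level of the tree thus adds O(k) to the total list size. There are O(log k) levels, each of total size O(n + k log k). The whole tree is processed in O(n log k + k log² k) time.

**Solving the leaves.** At a leaf, k′ = O(t). Add to L ∪ E a total of k′ + 3 copies of each halfplane defining C(S), which confines the points of depth at most k′ to the sector. Apply Theorem 3.3, which permits such degenerate input, with budget max{k′, 2}, and read off the optimum for k′.

A leaf costs O((|L| + t) log k + t²). The sum over the O(k/t) leaves is O(n log k + k log² k + kt). In a depth-first traversal, the lists alive at any moment have total size O(n + k), since the terms O(rt) decrease geometrically along a path. We conclude:

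**Theorem 4.1** *For any n closed halfplanes and 2 ≤ k < n, linear programming with at most k violations can be solved deterministically in O(n log k + kκ + k log² k) time and O(n) space. Here κ is the smaller of k and the minimum depth, and is not part of the input.*

## 5 Conclusions

Both planar questions of [4] have positive answers, and for a single budget the term k² can be refined to kκ + k log² k.

We have not shown that the quadratic term is necessary when κ is close to k. By a reduction in [4], a subquadratic algorithm for all k would detect three collinear points in subquadratic time. The recent subquadratic algorithm for 3SUM [1] removes the classical evidence against that possibility; see [8] for the state of the collinearity problem. It would also be interesting to know whether all local minima can be listed with their depths in O(n log k + k²) time, and whether Lemma 2.3 has a three-dimensional analogue.

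## Appendix: An Ω(n log k) lower bound

We use a theorem of Yao [20]. There are constants c₁, c₂ > 0 such that any algebraic computation tree deciding membership in a compact semialgebraic set Y ⊆ ℝ^N has height at least c₁ log|χ(Y)| − c₂N, where χ is the Euler characteristic.

Write k = 3s − 3 + r with r ∈ {0, 1, 2}. For i = 1, …, s, take both closed halfplanes bounded by each of the lines

x = i,  y = i²,  y + x/s = i² + i/s.

The number of these halfplanes violated by a point is 3s minus the number of lines through it. The lines form three parallel families. A point (i, j²) lies on the l-th line of the third family only if j² − l² = (l − i)/s. Since |l − i| < s, this forces i = j = l.

Add r copies of the pair y ≤ −2, y ≥ −1. We now have 2k + 6 halfplanes. The points p_i = (i, i²) have depth exactly k, and all other points have larger depth.

Suppose n ≥ 3k + 8, and put N = n − 2k − 6. Then N ≥ 2s and N = Ω(n). Given z ∈ [0, s + 1]^N, add the N halfplanes

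y ≥ 2z_ν x − z_ν² + 1/9,  ν = 1, …, N.

The point p_i satisfies the ν-th of these exactly when |z_ν − i| ≥ 1/3. Thus I_k is nonempty exactly when z lies in the compact set

Y = A₁^N ∪ … ∪ A_s^N, where A_i = [0, s + 1] ∖ (i − 1/3, i + 1/3).

An intersection of j of the sets A_i^N consists of (j + 1)^N disjoint closed boxes. Inclusion–exclusion gives

1 − χ(Y) = Σ_{j=0}^{s} (−1)^j C(s, j) (j + 1)^N.

Up to sign, this sum counts the maps from {1, …, N} to {0, …, s} whose image contains 1, …, s. There are at least (s + 1)^{N−s} ≥ (s + 1)^{N/2} such maps. So log|χ(Y)| = Ω(n log k). Checking that z ∈ [0, s + 1]^N and constructing the halfplanes take O(n) operations, and Yao's theorem yields the following.

**Theorem A.1** *There is a constant k₀ such that, for k ≥ k₀ and n ≥ 3k + 8, every algebraic computation tree that decides whether I_k(H) is empty for n closed halfplanes has height Ω(n log k).*
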